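# Rank determination in high-dimensional vector error correction models: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short consistency proof for the adaptive group Lasso estimator of the cointegration rank proposed by Liang and Schienle (2019). It needs no Brownian approximation and no limit distribution. Their main theorem cannot be proved as stated, because its selection claim is false. We keep their growth conditions and estimation rate, make two regularity conditions explicit, and prove selection consistency under a corrected lower bound on the penalty. In fixed dimension, this bound is the original one. Counterexamples show that the lower bound must change and that the stated bound on the error probability does not hold.

*JEL classification:* C32, C52

*Keywords:* High-dimensional time series, VECM, Cointegration rank, Group Lasso, Pivoted QR decomposition

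## 1. Introduction

The cointegration rank $r$ counts the long-run relations in a system of $m$ nonstationary time series. Liang and Schienle (2019), henceforth LS, estimate it in a vector error correction model (VECM) in which both $m$ and $r$ may grow with the sample size $T$. They compute a pivoted QR decomposition of the least squares estimate and then run an adaptive group Lasso with penalty level $\lambda$ and weight exponent $\gamma>0$.

Their main result, LS Theorem 2.3, concerns loadings whose smallest singular value is at least of order $r^{-\tau}$. It imposes

$$m=O(T^{1/4-\varepsilon}),\qquad r=O(m^{1/(2\tau+1)}),\qquad \varepsilon\in(0,1/4],\tag{1}$$

$$\lambda r^{\tau\gamma+1/2}/\sqrt T\to0,\tag{2}$$

$$\lambda T^{\gamma-1}/m^{3/2}\to\infty.\tag{3}$$

It asserts that the loadings are estimated at rate $\sqrt{mr/T}$ and that the selected rank satisfies

$$\mathbb P(\hat r=r)\ge1-C\Big(\frac{m^{3/2}}{\lambda T^{\gamma-1}}\Big)^2.\tag{4}$$

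In this paper we give a short proof of a corrected theorem. We do not prove the original statement, which is false. For every $\gamma>1/2$, there are Gaussian models satisfying all its hypotheses in which $\mathbb P(\hat r=r)\to0$. Our Theorem 2.2 keeps the estimator, conditions (1) and (2), and the rate $\sqrt{mr/T}$. It differs in three respects.

1. In (3), $m^{3/2}$ becomes $(\kappa m^{3/2})^{\gamma+1}$, where $\kappa$ measures the conditioning of the pivots. The power of $\kappa$ is sharp, and the power of $m$ must be at least $\gamma$.
2. Bound (4), which can fail even for $m=1$, becomes $\mathbb P(\hat r=r)\to1$.
3. We add a moment bound on the regressors and a growth bound on $\kappa$. The latter is automatic for $r\le\varepsilon\log_2T$. It is unnecessary for any $r$ if singular vectors replace the QR basis.

The argument in LS approximates eight blocks of sample moments, using a strong invariance principle for the nonstationary ones. It then inverts the limits blockwise and carries the errors through the QR factors. We replace this by two observations. First, once the lags are regressed out, the integrated regressors are the residuals of an exact random walk, so moment inequalities suffice. Second, the pivot rows supply an explicit rank $r$ matrix that fits almost as well as least squares. Comparing the Lasso with this matrix gives both conclusions. We know of no other proof for this estimator in growing dimension.

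Our work builds on several earlier ideas. Lasso rank selection in fixed dimension is due to Liao and Phillips (2015), and Chen and Schienle (2022) study an elementwise version. The random walk identity underlies the Granger representation theorem (Johansen, 1995). The order $T^2/m$ of the smallest eigenvalue of an integrated Gram matrix appears in Zhang et al. (2019), Smeekes and Wijler (2021) and Mei and Shi (2024). Smeekes and Wijler stress that the usual scaling by $T^2$ fails; see also Onatski and Wang (2018) for the effect of dimension on cointegration tests. Our proof of the eigenvalue bound combines a reduction to low frequencies, as in Mei and Shi, with the small-ball method of Koltchinskii and Mendelson (2015).

We also use the least squares recursion of Lai and Wei (1982), regularized as in Abbasi-Yadkori et al. (2011). The sample Lyapunov equation (e.g. Sarkar and Rakhlin, 2019) and the basic Lasso inequality (Bühlmann and van de Geer, 2011) are standard. The failure of column pivoting goes back to Kahan (1966). Exponential upper bounds for greedy pivots appear in Gu and Eisenstat (1996) and Barrault et al. (2004).

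Section 2 states the positive results, Section 3 gives the counterexamples, and Section 4 concludes. All proofs are in the Appendix, and none uses a result of LS.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_\infty$ for the largest absolute row sum. For a matrix $U$, $\sigma_j(U)$ is its $j$th largest singular value, $U_J$ collects the rows indexed by $J$, and $\mathcal P_U$ projects onto its row space. The columns of $U_\perp$ are an orthonormal basis of the orthogonal complement of its column space. Constants $c,C>0$ do not depend on $T$. We write $a\lesssim b$ if $a\le K_Tb$ with $K_T=O_p(1)$. When such a bound is stated for all $\Theta$, the factor $K_T$ does not depend on $\Theta$, so $\Theta$ may be random. We work on events of probability tending to one without further mention.

## 2. Cointegration rank selection

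### 2.1. Set-up and basic bounds

For a fixed maximal lag $P\ge1$, consider

$$\Delta Y_t=\Pi Y_{t-1}+\sum_{j=1}^PB_j\Delta Y_{t-j}+w_t,\qquad t=1,\dots,T.\tag{5}$$

Here $\Pi=\alpha\beta'$ has rank $r<m$, with $\alpha,\beta\in\mathbb R^{m\times r}$ and $\beta'\beta=I_r$. Put

$$h=1/\sigma_r(\alpha),\qquad L=\alpha_\perp'\Big(I-\sum_jB_j\Big).$$

If $r=0$, empty matrices are omitted, $h=1$, and $r$ is read as one in all rates.

**Assumption 2.1.** The $w_t$ are i.i.d., centered and independent of the initial values. Their covariance satisfies $\Sigma_w\succeq cI$, and $\mathbb E(u'w_t)^4\le C$ for all unit vectors $u$.

**Assumption 2.2.**

1. The polynomial $\det\big((1-x)I-\Pi x-\sum_jB_j(1-x)x^j\big)$ has $m-r$ roots on the unit circle and all other roots outside it.
2. The norms $\|\alpha\|$, $\|B_j\|$ and $\|(L\beta_\perp)^{-1}\|$ are at most $C$, and $h\le Cr^\tau$.

These follow from LS Assumptions 2.1–2.3, with their bounds read uniformly in $T$. We need neither independent coordinates nor moments beyond the fourth.

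Let $\Delta X_{t-1}=(\Delta Y_{t-1}',\dots,\Delta Y_{t-P}')'$ and define

$$z_t=\begin{pmatrix}\beta'Y_{t-1}\\ \Delta X_{t-1}\end{pmatrix},\qquad n_t=\alpha_\perp'\Big(Y_{t-1}-\sum_jB_jY_{t-1-j}\Big).$$

**Assumption 2.3.** The matrix $\Sigma_z=\mathbb Ez_tz_t'$ does not depend on $t$. Moreover, $\operatorname{tr}\Sigma_z\le Cm^2$ and $\mathbb E|Y_0|^2\le CmT$.

LS do not list this assumption, but their proof works with bounded second moments of the stationary regressors. We allow the average variance to grow like $m$. The assumption holds in every fixed model with a stationary, square integrable start.

Let $\Delta Y,Y_{-1},\Delta X,W,Z,N$ have $t$th columns $\Delta Y_t,Y_{t-1},\Delta X_{t-1},w_t,z_t,n_t$. Set

$$M=I-\mathcal P_{\Delta X},\qquad X=Y_{-1}M,\qquad G=XX'.$$

The least squares estimate and its error are

$$\widetilde\Pi=\Delta YX'G^{-1},\qquad \Psi=\widetilde\Pi-\Pi=WX'G^{-1}.$$

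Multiply (5) by $\alpha_\perp'$, and note that $n_t-LY_{t-1}$ is linear in $\Delta X_{t-1}$. This gives the exact identities

$$n_{t+1}=n_t+\alpha_\perp'w_t,\qquad LX=NM.\tag{6}$$

They lead to the following bounds, which are the only probabilistic input to the main proof.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 and (1) hold.*

1. *We have $\|X\|\lesssim\sqrt m\,T$ and, for all $\Theta$ with $m$ columns,*
$$\sqrt T\,\|\Theta\|_F+\frac T{\sqrt m}\|\Theta\beta_\perp\|_F\lesssim\|\Theta X\|_F.$$
2. *The longest row of $\Psi X$ has norm $O_p(\sqrt m)$. Hence $\|\Psi X\|_F\lesssim m$ and $\|\Psi\|_F\lesssim m/\sqrt T$.*
3. *For all $\Theta\in\mathbb R^{m\times m}$,*
$$\|\Theta\|_F\lesssim\sqrt{\frac{mr}T}+\frac{\|(\Psi-\Theta)G\beta\|_F}T+\frac{hm}T\|\Theta X\|_F.$$

Part 1 converts fit into coefficient error, with a faster rate in the integrated directions. Part 3 gives the rate $\sqrt{mr/T}$ to any well-fitting estimate that nearly solves the normal equations in the directions $\beta$.

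### 2.2. Adaptive group Lasso: procedure and statistical results

The pivoted QR decomposition of $\widetilde\Pi'$ applies Gram–Schmidt to the rows of $\widetilde\Pi$. Step $j$ takes the row farthest from the span of those already taken. Denote this distance by $\rho_j$ and the resulting unit vector by $s_j$. The greedy choice and the Eckart–Young theorem give

$$\max_i|(\widetilde\Pi s_j)_i|=\rho_j,\qquad \rho_j^2\ge\frac1m\sum_{i\ge j}\sigma_i(\widetilde\Pi)^2.\tag{7}$$

Write $S=(s_1,\dots,s_m)=(S_1,S_2)$, where $S_1$ has $r$ columns. The weights of LS are $\mu_j=|\widetilde\Pi s_j|$ and $\lambda_j=\lambda\mu_j^{-\gamma}$. In the variable $\Theta=R'S'$, their criterion equals, up to a constant,

$$\|(\widetilde\Pi-\Theta)X\|_F^2+\sum_{j=1}^m\lambda_j|\Theta s_j|.\tag{8}$$

An infinite weight forces the corresponding column to vanish. Let $\widehat\Pi$ minimize (8). The selected rank is $\hat r=\#\{j:\widehat\Pi s_j\ne0\}$, and the estimated loading matrix is $\widehat R_1'=\widehat\Pi S_1$.

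Let $J$ index the first $r$ pivot rows. The matrix $\alpha\alpha_J^{-1}$ expresses all loadings through those of the pivot equations.

**Assumption 2.4.** With probability tending to one, $\alpha_J$ is invertible. Moreover, $\|\alpha\alpha_J^{-1}\|_\infty\lesssim\kappa$ for a deterministic sequence $1\le\kappa=O(\sqrt r\,T^\varepsilon)$.

**Theorem 2.2.** *Let Assumptions 2.1–2.4, (1) and (2) hold.*

1. *We have $\mathbb P(\hat r\ge r)\to1$. Moreover, $\mathbb P(\hat r=r)\to1$ if*
$$\frac{\lambda T^{\gamma-1}}{(\kappa m^{3/2})^{\gamma+1}}\to\infty.\tag{9}$$
2. *For some random orthogonal matrix $H$,*
$$\|\widehat R_1'-\alpha H\|_F=O_p\big(\sqrt{mr/T}\big).$$

Part 2 needs no lower bound on $\lambda$. The next result verifies Assumption 2.4 for slowly growing ranks.

**Proposition 2.1.** *Let Assumptions 2.1–2.3 and (1) hold. If $2^r=O(T^\varepsilon)$, then Assumption 2.4 holds with $\kappa=2^r$.*

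In particular, (9) is equivalent to (3) in fixed dimension. Admissible penalties also exist throughout the range (1): if $\kappa=O(T^\varepsilon)$ and $\gamma\ge7/4$, then $\lambda=T^{1/2-\gamma/8}$ satisfies (2) and (9). This covers the values $\gamma=2,3$ recommended by LS.

The pivot condition disappears if the weights are singular values, as in the adaptive reduced rank regression of Chen et al. (2013).

**Corollary 2.1.** *Let $s_1,\dots,s_m$ instead be the ordered right singular vectors of $\widetilde\Pi$. Then Theorem 2.2 holds with $\kappa=1$ and without Assumption 2.4.*

## 3. Rank selection under the original conditions

Three steps of the original argument fail, and each leads to a counterexample. First, LS Theorem 2.2 asserts that $\mu_j=O_p(1/T)$ for $j>r$. This overlooks the dimension.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 and (1) hold, with $r$ bounded and $m\to\infty$. Then $\min_{j\le m/8}\mu_j\gtrsim m/T$. If $\lambda T^{\gamma-1}=o(m^\gamma)$, then $\mathbb P(\hat r\le r)\to0$.*

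For $\gamma>3/2$, the penalty $\lambda=T^{1-\gamma}m^{(2\gamma+3)/4}$ therefore satisfies (2) and (3) but is inconsistent. One white noise and $m-1$ independent Gaussian random walks already provide an example.

Second, the original proof takes the leading block of the pivoted triangular factor to be well conditioned. Matrices of Kahan's type show that it need not be.

**Theorem 3.2.** *Fix $a\in(0,1/5)$. There are models with standard Gaussian errors, $B_j=0$ and $m=O(\log^{10}T)$ that satisfy Assumptions 2.1–2.4 and (1) with $\kappa\asymp T^a$ and have the following property. If (2) holds and $\lambda T^{\gamma-1}=O(T^{a'})$ for some $a'<a(\gamma+1)$, then $\mathbb P(\hat r=r)\to0$.*

Thus the power of $\kappa$ in (9) cannot be reduced. These models also satisfy the assumptions of LS. Given any $\gamma>1/2$, take $a<\gamma-1/2$ and $\lambda=T^{1-\gamma+a}$. Then (2) and (3) hold, but selection fails. For $\gamma\le1/2$ and $r\ge1$, conditions (2) and (3) are incompatible.

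Third, the derivation of (4) treats an $O_p(1)$ factor as a constant inside a tail probability.

**Theorem 3.3.** *Let $m=1$, $\Pi=B_j=0$, $Y_0=0$, $\gamma=4$ and $\lambda=1$, with Student $t_5$ errors. Then $\mathbb P(\hat r\ne0)\ge cT^{-11/2}$ for large $T$.*

Here (4) would give an error probability of $O(T^{-6})$.

## 4. Conclusion

Consistency of the estimator follows from three bounds on the regression and one comparison of the objective function. The penalty must account for the size of the noise weights, which depends on the dimension and on the pivots. For bounded rank, the power of $m$ needed in the lower bound lies between $\gamma$ and $3(\gamma+1)/2$. We have not determined it, nor whether the estimation rate survives without Assumptions 2.3 and 2.4. The results of LS on lag selection and dependent errors are not treated here.

## Appendix A. Proofs

### Preliminaries

Put $Q=(\beta,L')'$. The matrix $Q(\beta,\beta_\perp)$ is block triangular with diagonal blocks $I$ and $L\beta_\perp$, so $\|Q\|+\|Q^{-1}\|\le C$.

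For $z=(u_0,u_1,\dots,u_P)$, let $y=\alpha u_0+\sum_jB_ju_j$ and define

$$Az=(u_0+\beta'y,\ y,\ u_1,\dots,u_{P-1}),\qquad Dw=(\beta'w,\ w,\ 0,\dots,0).$$

Then $\|A\|+\|D\|\le C$ and

$$z_{t+1}=Az_t+Dw_t.\tag{A.1}$$

The pair $(z_t,n_t)$ is an invertible linear function of $(Y_{t-1},\dots,Y_{t-P-1})$. Hence the companion matrix of (5) is similar to $\operatorname{diag}(A,I_{m-r})$, and $A$ has spectral radius below one. Moreover,

$$\|(I-A)^{-1}\|\le Ch.\tag{A.2}$$

Indeed, if $|(I-A)z|\le1$, then $\beta'y$ and $u_1-y,\dots,u_P-y$ are bounded. So is $(I-\sum_jB_j)y-\alpha u_0$, and therefore so is $Ly$. Since $Q^{-1}$ is bounded, $y,u_1,\dots,u_P$ and $\alpha u_0$ are bounded.

Orthogonality of martingale differences gives

$$\|ZW'\|_F\lesssim m^{3/2}\sqrt T,\qquad \|WW'-T\Sigma_w\|_F\lesssim m\sqrt T.\tag{A.3}$$

**Lemma A.1.** *We have $\Sigma_z\succeq cI$ and $\|T^{-1}\Sigma_z^{-1/2}ZZ'\Sigma_z^{-1/2}-I\|\lesssim m^{3/2}/\sqrt T$.*

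*Proof.* Given $z=(u_0,\dots,u_P)$, choose a path $Y_1,\dots,Y_{P+1}$ that ends at $\beta u_0$ and has differences $u_P,\dots,u_1$. With zero initial values, (5) determines inputs of norm at most $C|z|$ that produce this path. They steer (A.1) from $0$ to $z$ in $P+1$ steps. Therefore $\sum_{k=0}^PA^kD\Sigma_wD'A'^k\succeq cI$. The corresponding infinite sum is $\Sigma_z$, so

$$\Sigma_z\succeq cI,\qquad \sum_{k\ge0}A^kA'^k\preceq C\Sigma_z.$$

Let $\Gamma=ZZ'/T-\Sigma_z$. Summing the outer products of (A.1) gives $\Gamma-A\Gamma A'=F$, where

$$TF=z_1z_1'-z_{T+1}z_{T+1}'+AZW'D'+DWZ'A'+D(WW'-T\Sigma_w)D'.$$

By (A.3), $\|F\|\lesssim m^{3/2}/\sqrt T$. Since $\Gamma=\sum_kA^kFA'^k$, we have $\pm\Gamma\preceq C\|F\|\Sigma_z$. ∎

**Lemma A.2.** *We have $\sigma_j(\mathbb EN'N)\le CmT^2/j^2$ and $\sigma_{\min}(NN')\gtrsim T^2/m$. In particular, $\mathbb E\|N\|_F^2\le CmT^2$.*

*Proof.* By (6), $\mathbb EN'N\preceq CmT\mathbf 1\mathbf 1'+Cm(\min(s,t))_{s,t\le T}$. The first term has rank one and norm $CmT^2$. The matrix $(\min(s,t))$ has eigenvalues $\frac14\sin^{-2}\frac{(2j-1)\pi}{4T+2}$. Interlacing gives the upper bound.

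For the lower bound, fix an integer $K$ and put $k=Km$ and $l=\lfloor T/(2k)\rfloor$. Take $k$ disjoint time blocks of length $2l$. Define $x_i=l^{-3/2}\sum_t(n_{t+l}-n_t)$, where $t$ runs over the first half of block $i$.

The $x_i$ are independent sums of innovations with weights $l^{-3/2}(1,2,\dots,l,\dots,2,1)$. For unit $u$, therefore, $\mathbb E(u'x_i)^2\ge c$ and $\mathbb E(u'x_i)^4\le C$. Hölder's inequality gives $\mathbb E|u'x_i|\ge c_0>0$.

With independent random signs $\epsilon_i$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\mathbb E\sup_{|u|=1}\Big|\sum_i\big(|u'x_i|-\mathbb E|u'x_i|\big)\Big|\le4\,\mathbb E\Big|\sum_i\epsilon_ix_i\Big|.$$

The right side is at most $C\sqrt{km}$. Thus, with probability at least $1-C/\sqrt K$, every unit $u$ satisfies

$$c_0k/2\le\sum_i|u'x_i|\le l^{-3/2}\sum_t|u'n_t|\le l^{-3/2}\sqrt T\,|N'u|.$$

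For large $T$ this gives $|N'u|^2\ge cT^2/(Km)$, and $K$ is arbitrary. ∎

**Lemma A.3.** *The longest rows of $W\mathcal P_Z$ and $W\mathcal P_N$ have norm $O_p(\sqrt m)$.*

*Proof.* Let $U=(x_1,\dots,x_T)$ be either $(T\Sigma_z)^{-1/2}Z$ or $\sqrt mN/T$. In both cases $x_t$ is known at time $t-1$, and $\sigma_{\min}(UU')\gtrsim1$. Also,

$$\mathbb E\log\det(I+UU')\le Cm.$$

In the first case, bound the log determinant by $\operatorname{tr}UU'$. In the second, Jensen's inequality and Lemma A.2 give the bound

$$\log\det(I+\mathbb EU'U)\le\int_0^\infty\log(1+Cm^2/x^2)\,dx=O(m).$$

Fix a coordinate $k$ and put $v_k=\mathbb E(w_t^k)^2$. Define $\Omega_t=I+\sum_{s\le t}x_sx_s'$, $\xi_t=\sum_{s\le t}x_sw_s^k$, and

$$q_t=\xi_t'\Omega_t^{-1}\xi_t,\qquad g_t=x_t'\Omega_t^{-1}\xi_{t-1},\qquad a_t=x_t'\Omega_t^{-1}x_t\in[0,1).$$

Since $\det\Omega_{t-1}=(1-a_t)\det\Omega_t$, we have $\mathbb E\sum_ta_t\le Cm$. The Sherman–Morrison formula gives $q_t\le q_{t-1}-g_t^2+2g_tw_t^k+a_t(w_t^k)^2$. Summing over $t$,

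$$q_T+\sum_tg_t^2\le v_k\sum_ta_t+\zeta_k,\qquad \zeta_k=\sum_t\big[2g_tw_t^k+a_t\big((w_t^k)^2-v_k\big)\big].$$

The summands of $\zeta_k$ are martingale differences. They are square integrable because $g_t^2\le q_{t-1}\le\sum_{s<t}(w_s^k)^2$. Taking expectations gives $\mathbb E\sum_tg_t^2\le Cm$, and hence $\mathbb E\zeta_k^2\le Cm$.

It follows that $\max_k|\zeta_k|\le(\sum_k\zeta_k^2)^{1/2}\lesssim m$. Since $a_t$ does not depend on $k$, we obtain $q_T\lesssim m$ uniformly in $k$. The squared norm of row $k$ of $W\mathcal P_U$ is at most $(1+1/\sigma_{\min}(UU'))q_T$. ∎

### Proof of Theorem 2.1

We first show that the row spaces of $Z$ and $N$ are nearly orthogonal. Summing $z_{t+1}n_{t+1}'$ with (6) and (A.1) gives

$$(I-A)ZN'=DWN'+\Xi,\tag{A.4}$$

where $\Xi=z_1n_1'-z_{T+1}n_{T+1}'+(AZW'+DWW')\alpha_\perp$. By Assumption 2.3 and (A.3), $\|\Xi\|\lesssim m^{3/2}\sqrt T+T\lesssim T$. Multiply (A.4) on the right by $(NN')^{-1/2}$. Then (A.2) and the three lemmas give

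$$\|Z\mathcal P_N\|\lesssim hm,\qquad \|\mathcal P_Z\mathcal P_N\|\lesssim hm/\sqrt T\to0,\tag{A.5}$$

since $h=O(\sqrt m)$. Thus any vectors $f_1,f_2$ in the two row spaces satisfy

$$|f_1|^2+|f_2|^2\le2|f_1+f_2|^2.\tag{A.6}$$

*Part 1.* Write $\Theta=(\Theta_1,\Theta_2)Q=\Theta_1\beta'+\Theta_2L$. By (6),

$$\Theta X=(\Theta_1,*)Z+\Theta_2N,$$

where $*$ denotes coefficients on $\Delta X$. Now (A.6) and Lemmas A.1–A.2 give

$$\sqrt T\|\Theta_1\|_F+\frac T{\sqrt m}\|\Theta_2\|_F\lesssim\|\Theta X\|_F.$$

The stated inequality follows because $\Theta\beta_\perp=\Theta_2L\beta_\perp$. In particular, $G$ is invertible. Also, $\|X\|\le C(\|Z\|+\|N\|)\lesssim\sqrt mT$.

*Part 2.* We have $\Psi X=W\mathcal P_X$, and the row space of $X$ lies in the sum of those of $Z$ and $N$. By (A.6) and Cauchy–Schwarz, $|\mathcal P_Xw|^2\le2(|\mathcal P_Zw|^2+|\mathcal P_Nw|^2)$ for every $w\in\mathbb R^T$. Apply Lemma A.3.

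*Part 3.* With different lag coefficients $*$,

$$WM-\Theta X=W-(\Theta_1,*)Z-\Theta_2N.$$

Multiplying the left side by $Z'$ gives $((\Psi-\Theta)G\beta,\,0)$. With $\iota=(I_r,0)'$, it follows that

$$\Theta_1=\big[WZ'-((\Psi-\Theta)G\beta,\,0)-\Theta_2NZ'\big](ZZ')^{-1}\iota.$$

For the first term, note that

$$\mathbb E\|WZ'(T\Sigma_z)^{-1}\iota\|_F^2=T^{-1}\operatorname{tr}(\Sigma_w)\operatorname{tr}(\iota'\Sigma_z^{-1}\iota)\le Cmr/T.$$

Likewise, $\|WZ'\Sigma_z^{-1/2}\|_F\lesssim m\sqrt T$. By Lemma A.1, replacing $T\Sigma_z$ by $ZZ'$ therefore costs $O_p(m^{5/2}/T)=o_p(\sqrt{m/T})$.

The second term has norm $\lesssim\|(\Psi-\Theta)G\beta\|_F/T$. The third has norm $\lesssim\|\Theta_2N\|_F\|Z\mathcal P_N\|/T\lesssim hm\|\Theta X\|_F/T$. By Part 1, this last bound also covers $\|\Theta_2\|_F$. ∎

### Proof of Theorem 2.2

Put $\eta=\kappa m$. Since $h^2r=O(m)$ and $m^2=O(T^{1/2-2\varepsilon})$,

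$$h\eta/\sqrt T\to0,\qquad h\eta^2/T=O\big(\sqrt{mr/T}\big).\tag{A.7}$$

*1. A comparison matrix.* Define $b'=\alpha_J^{-1}\widetilde\Pi_J=\beta'+\alpha_J^{-1}\Psi_J$. Its rows lie in the span of $S_1$, and $\alpha(b-\beta)'X=\alpha\alpha_J^{-1}(\Psi X)_J$. By Assumption 2.4 and Theorem 2.1(2),

$$b'S_2=0,\qquad \|\alpha(b-\beta)'X\|_F\lesssim\eta.\tag{A.8}$$

This is our only use of the pivots. With $\Pi^\circ=\alpha b'$, it follows that

$$d_0:=\|(\widetilde\Pi-\Pi^\circ)X\|_F\lesssim\eta,\qquad \|(b-\beta)'X\|_F\lesssim h\eta,\qquad \|b-\beta\|=o_p(1).$$

*2. The weights.* By Theorem 2.1(1), every $\Theta$ satisfies

$$\|\Theta S_2\|_F\le\|\Theta\beta_\perp\|_F+\|\Theta\|_F\|\beta'S_2\|_F\lesssim\Big(\frac{\sqrt m}T+\frac{\|\beta'S_2\|_F}{\sqrt T}\Big)\|\Theta X\|_F.$$

Take $\Theta=(\beta-b)'$. The left side is $\|\beta'S_2\|_F$, and it absorbs the second term on the right by (A.7). Hence $\|\beta'S_2\|_F\lesssim h\eta\sqrt m/T=o(\sqrt{m/T})$. Taking next $\Theta=\widetilde\Pi-\Pi^\circ$ gives

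$$\max_{j>r}\mu_j\lesssim\eta\sqrt m/T.\tag{A.9}$$

Let $H$ be the orthogonal polar factor of $\beta'S_1$. Since $\beta'S_1S_1'\beta=I-\beta'S_2S_2'\beta$, we have $\|\beta'S_1-H\|_F\le\|\beta'S_2\|_F$. Thus every square $\Theta$ satisfies

$$\|\Theta S_1-\alpha H\|_F\le\|\Theta-\Pi\|_F+o_p\big(\sqrt{m/T}\big).\tag{A.10}$$

For $\Theta=\widetilde\Pi$, the right side is $o_p(1/h)$. Each column of $\alpha H$ has norm at least $1/h$, so $\mu_j\ge1/(2h)$ for all $j\le r$. By (2),

$$\ell:=\Big(\sum_{j\le r}\lambda_j^2\Big)^{1/2}\le\sqrt r\,\lambda(2h)^\gamma=o(\sqrt T).$$

*3. The fit.* Let $d=\|(\widetilde\Pi-\widehat\Pi)X\|_F$. Compare (8) at $\widehat\Pi$ and $\Pi^\circ$. Since $\Pi^\circ S_2=0$, Theorem 2.1(1) gives

$$d^2-d_0^2\le\ell\|\widehat\Pi-\Pi^\circ\|_F\le o_p(1)(d+d_0).$$

Hence $d\le d_0+o_p(1)\lesssim\eta$. With $V=(\widetilde\Pi-\widehat\Pi)G$, the optimality conditions for (8) state that

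$$2|Vs_j|\le\lambda_j,\quad\text{with equality if }\widehat\Pi s_j\ne0.\tag{A.11}$$

*4. Estimation.* Since $b=S_1S_1'b$, (A.11) gives $\|Vb\|_F\lesssim\ell$. Also, $\|V(b-\beta)\|_F\le d\,\|(b-\beta)'X\|_F\lesssim h\eta^2$. Apply Theorem 2.1(3) to $\Theta=\widehat\Pi-\Pi$, for which $(\Psi-\Theta)G=V$ and $\|\Theta X\|_F\lesssim\eta$:

$$\|\widehat\Pi-\Pi\|_F\lesssim\sqrt{mr/T}+\ell/T+h\eta^2/T\lesssim\sqrt{mr/T}.$$

With (A.10), this proves Part 2. Since $\sqrt{mr/T}=o(1/h)$, the first $r$ columns of $\widehat\Pi S$ are nonzero.

*5. Selection.* We have $\max_j|Vs_j|\le d\|X\|\lesssim\eta\sqrt mT$. On the event that $\widehat\Pi s_j\ne0$ for some $j>r$, (A.9) and (A.11) imply

$$\lambda=2\mu_j^\gamma|Vs_j|\lesssim(\eta\sqrt m)^{\gamma+1}T^{1-\gamma}.$$

Under (9), the probability of this event tends to zero. ∎

### Proof of Proposition 2.1

Order the rows by the pivots and write $\widetilde\Pi S_1=\Lambda\operatorname{diag}(\rho_1,\dots,\rho_r)$. By (7), the entries of $\Lambda$ are at most one in absolute value, and $\Lambda_J$ is unit lower triangular. By forward substitution, row $i$ of $\Lambda_J^{-1}$ has absolute sum at most $2^{i-1}$. Hence $\|\Lambda\Lambda_J^{-1}\|_\infty<2^r$.

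Put $K=S_1\operatorname{diag}(\rho_j^{-1})\Lambda_J^{-1}$ and $F=\Psi K$. Theorem 2.1 bounds the longest row of $\Psi$ by $O_p(\sqrt{m/T})$. It also gives $\sigma_r(\widetilde\Pi)\ge1/(2h)$, so $\rho_j\ge1/(2h\sqrt m)$ for $j\le r$ by (7). Therefore $\|F\|_\infty\lesssim2^rhm/\sqrt T\to0$.

Now $\alpha\beta'K=\Lambda\Lambda_J^{-1}-F$ and $\alpha_J\beta'K=I-F_J$. Thus $\alpha_J$ is invertible, and

$$\|\alpha\alpha_J^{-1}\|_\infty=\|(\Lambda\Lambda_J^{-1}-F)(I-F_J)^{-1}\|_\infty\lesssim2^r.\qquad∎$$

### Proof of Corollary 2.1

Let $U$ contain the first $r$ left singular vectors of $\widetilde\Pi$. Then

$$\|(I-UU')\alpha\|\le\sigma_{r+1}(\widetilde\Pi)+\|\Psi\|\le2\|\Psi\|=o_p(1/h).$$

So $|U'\alpha x|\ge|\alpha x|/2$ for all $x$, that is, $\|\alpha(U'\alpha)^{-1}\|\le2$. Hence $b'=(U'\alpha)^{-1}U'\widetilde\Pi$ satisfies (A.8) with $\eta=m$. The rest of the proof of Theorem 2.2 is unchanged. ∎

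### Proof of Theorem 3.1

We first record bounds used in all three counterexamples. Martingale orthogonality gives $\|WN'\|_F\lesssim mT$. By (A.2), (A.4) and Lemmas A.1 and A.3,

$$\|ZN'\|\lesssim hmT,\qquad \|\mathcal P_ZN'\|\lesssim hm\sqrt T,\qquad \|W(I-M)N'\|\lesssim hm^2\sqrt T.\tag{A.12}$$

In the present case $h$ is bounded, so the last quantity is $o_p(T)$. For every unit $u\perp n_{T+1}$, summing squares in (6) and using (A.3) gives

$$2u'\alpha_\perp'WN'u=-(u'n_1)^2-|W'\alpha_\perp u|^2\le-cT.$$

Since $\Psi GL'=WMN'$, we obtain

$$\sigma_{m-r-1}(\Psi G)\gtrsim T.\tag{A.13}$$

Let $k=\lfloor m/8\rfloor$. Project the rows of $N$ off the first $k$ eigenvectors of $\mathbb EN'N$. This changes $N$ by a matrix of rank at most $k$. By Lemma A.2, the remainder has expected squared Frobenius norm at most $CmT^2/k$. Thus $\sigma_{2k}(N)^2\lesssim mT^2/k^2$, and (6) gives $\sigma_{2k+r}(G)\lesssim T^2/m$.

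For large $m$, (A.13) and Weyl's inequalities give

$$T\lesssim\sigma_{4k+2r-1}(\Psi G)\le\sigma_{2k}(\widetilde\Pi)\,\sigma_{2k+r}(G).$$

Hence $\sigma_{2k}(\widetilde\Pi)\gtrsim m/T$. By (7), $\mu_j\ge\rho_j\gtrsim m/T$ uniformly in $j\le k$.

By (A.11), $V$ has norm $\lesssim\lambda(T/m)^\gamma=o(T)$ on the span of $s_1,\dots,s_{3r+2}$. The min–max principle gives $\sigma_{m-3r-1}(V)=o_p(T)$. If $\hat r\le r$, however, $\Psi G-V=(\widehat\Pi-\Pi)G$ has rank at most $2r$. Then $\sigma_{m-r-1}(\Psi G)\le\sigma_{m-3r-1}(V)$, which by (A.13) has vanishing probability. ∎

### Proof of Theorem 3.2

In this proof, $\lessapprox$ means $\lesssim$ up to a fixed power of $\log T$.

*1. The model.* Put $r=\lceil(a\log T)^2\rceil$, $m=r^5$, $\theta=r^{-1/2}$ and $q=(1-2\theta^2)^{1/2}$. Let $K\in\mathbb R^{r\times(r+1)}$ have entries $K_{ij}=q^i(1_{i=j}-\theta1_{i<j})$, and set

$$\Pi=-\operatorname{diag}\Big(\big(K'K/(2r)\big)^{1/2},\,0\Big)\in\mathbb R^{m\times m}.$$

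Since $\|K\|_F^2\le2r$, its eigenvalues lie in $[-1,0]$.

To bound $h$, remove the factors $q^i\ge c$ from $K$, subtract from each row its successor, and delete the first column. The result is bidiagonal, with subdiagonal entries one and diagonal $(-1-\theta,\dots,-1-\theta,-\theta)$. Its inverse has entries bounded by $1/\theta$. Hence $\sigma_r(K)\ge cr^{-3/2}$ and $h\le Cr^2$.

Take $\alpha_\perp=\beta_\perp$, $\beta_\perp'Y_0=0$ and $z_t$ stationary. Diagonalizing $\Pi$ gives $\operatorname{tr}\Sigma_z\le rh+2mP$. Thus Assumptions 2.1–2.3 and (1) hold with $\tau=2$ and $\varepsilon=1/5$.

*2. The pivots.* Define $x_i=\theta(1+\theta)^{r-i}$ for $i\le r$, $x_{r+1}=1$, and $x_i=0$ otherwise. Then $x'\Pi=0$. For $J_0=\{1,\dots,r\}$ this gives

$$\kappa:=\|\alpha\alpha_{J_0}^{-1}\|_\infty=(1+\theta)^r-1\asymp T^a,\qquad \sigma_r(\Pi_{J_0})\ge\frac1{h\kappa\sqrt m}\gtrapprox T^{-a}.$$

Up to scale, the nonzero rows of $\Pi$ have the same inner products as the columns of $K$. After the first $k-1$ columns are projected out, column $k\le r$ has squared length $q^{2k}$. Every column $j>k$ has squared length at most

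$$\theta^2\sum_{k\le i<j}q^{2i}+q^{2j}=\tfrac12(q^{2k}+q^{2j})\le(1-\theta^2)q^{2k}.$$

So pivoting on $\Pi$ selects $1,\dots,r$ with margins $\gtrapprox1$. Passing to $\widetilde\Pi$ changes the relevant projections and distances by $\lesssim\|\Psi\|/\sigma_r(\Pi_{J_0})\lessapprox T^{a-1/2}$. Hence $J=J_0$, and Assumption 2.4 holds. The bounds in the proof of Theorem 2.2 now apply with $\eta\lessapprox T^a$.

*3. The fit on the event $\hat r=r$.* Let $v=x/|x|$ and $y=X'v$. The process $v'Y_t$ is a standard Gaussian random walk, so $|y|\lesssim T$. Summing squares and using (A.12) shows that $v'Wy/T$ converges in law to $(\chi_1^2-1)/2$. Hence $|v'Wy|\gtrsim T$. Row $r+1$ of $\widetilde\Pi-\Pi^\circ$ is $x'\widetilde\Pi=x'\Psi$, so

$$|(\widetilde\Pi-\Pi^\circ)Xy|\ge|x'Wy|\gtrsim|x|T\gtrapprox T^{1+a}.$$

If $\hat r=r$, then $\widehat\Pi S_2=0$, because the first $r$ columns are nonzero. Thus $\widehat\Pi-\Pi^\circ=Fb'$ with $\|F\|\lesssim\eta/\sqrt T$. By (A.12), and since $M$ commutes with $\mathcal P_Z$,

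$$|b'Xy|\le\|Z\|\,|\mathcal P_Zy|+\|(b-\beta)'X\|\,|y|\lessapprox T^{1+a}.$$

So $|(\widehat\Pi-\Pi^\circ)Xy|\lessapprox T^{1/2+2a}$, which is negligible. Therefore $d\ge|(\widetilde\Pi-\widehat\Pi)Xy|/|y|\gtrapprox T^a$.

*4. The penalty.* In the identity $d^2=\sum_j(Vs_j)'(\widetilde\Pi-\widehat\Pi)s_j$, the terms with $j\le r$ sum to at most $\ell\|\widetilde\Pi-\widehat\Pi\|_F=o_p(d)$. Hence some $j>r$ has $|Vs_j|\mu_j\ge d^2/(2m)\gtrapprox T^{2a}$.

We also know that $|Vs_j|\lessapprox T^{1+a}$ and $\mu_j\lessapprox T^{a-1}$. Both bounds are therefore attained up to logarithmic factors. By (A.11), $\lambda\ge2\mu_j^\gamma|Vs_j|\gtrapprox T^{1-\gamma+a(\gamma+1)}$ on the event $\hat r=r$. Since $a'<a(\gamma+1)$, this event has vanishing probability. ∎

### Proof of Theorem 3.3

In this scalar problem, $\widehat\Pi\ne0$ exactly when $2|WX'|^5>G^4$. The vector $X$ is independent of $w_T$. By (A.12), its last entry is

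$$X_T=Y_{T-1}-NZ'(ZZ')^{-1}z_T=Y_{T-1}+O_p(1).$$

By the central limit theorem and Lemma A.2, the event $\{|X_T|\ge c\sqrt T,\ G\le CT^2\}$ has probability at least $1/2$ for suitable constants and large $T$.

On this event, $\widehat\Pi\ne0$ whenever $|w_T|>C'T^{11/10}$ for a large constant $C'$ and $w_TX_T$ has the sign of $\sum_{t<T}w_tX_t$. For symmetric $t_5$ errors, this has conditional probability at least $cT^{-11/2}$. ∎
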